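# Sharp Limits on the Stability of Variable Selection in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection method can be assessed by perturbing the responses and seeing how far its output moves. We determine how small this instability can be for methods that predict well and use few variables. Suppose that $k$ of $p$ coefficients are nonzero, the noise has unit variance, and $D=k\log(ep/k)$. Consider all methods, penalized or not, with prediction risk $O(D)$ and expected model size $O(k)$. We construct designs on which every such method is chaotic. With probability bounded away from zero, added noise of variance $1/D$ changes order $k$ of the selected variables. It likewise moves the fit by order $\sqrt D$, the size of the optimal prediction error. When the sample size $n$ is of order $D$, measuring a single response again has the same effect.

More generally, the optimal relative instability is of order $\min\{1,\tau\sqrt D\}$ under added noise of variance $\tau^2\le1$, and of order $\sqrt{D/n}$ when one response is measured again. Best subset selection with a random penalty attains both rates on every design. Without the restriction on model size, the second rate for the fit improves by a factor $\sqrt D$.

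*MSC:* Primary 62J07; secondary 62C20, 60G15.

## 1. Selection and Stability

Breiman [1] observed that a small change in the data can replace a selected subset and its predictions, while ridge regression hardly moves. His remedy was to average over perturbed data sets, which gives up the short list of variables. Much subsequent work tries to keep the list and remove the instability. Continuity was one of the requirements behind SCAD [2] and the minimax concave penalty [3]. Stability selection [4] retains the variables that survive resampling.

Dustin, Clarke and Clarke [5] make stability the criterion for choosing a penalty. Following [6], they add $N(0,\tau^2)$ noise to the responses and plot prediction error against $\tau$. They also search for a custom penalty with a genetic algorithm. In their simulations, the methods with the best curves were often not the best at selecting variables, and several curves jumped as soon as $\tau$ left zero. This raises the question studied here. Can a sufficiently well chosen method be sparse, accurate and stable on every design?

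Formally, let
$$
y=X\beta+z,\qquad z\sim N(0,I_n),\qquad \|\beta\|_0\le k,
$$
where $X$ is a fixed $n\times p$ matrix. A known noise variance can always be scaled to one. Write $\|\cdot\|$ for the Euclidean norm and put
$$
D=k\log(ep/k).
$$
Prediction risk $O(D)$ is attainable on every design [7], and this order cannot be improved in general [8].

A *method* is a measurable map $\hat\beta(y)$. It may depend on $X$, on $k$, and on a random seed that is held fixed when the data are perturbed. For $A\ge1$, let $\mathcal M_A(X)$ be the class of methods satisfying
$$
E\|X(\hat\beta-\beta)\|^2\le AD
\quad\text{and}\quad
E\|\hat\beta\|_0\le Ak
\qquad\text{whenever }\|\beta\|_0\le k. \tag{1.1}
$$

We compare two outputs by their variables and by their fitted values:
$$
\Delta_{\rm sel}(x,x')=\frac{|\operatorname{supp}x\,\triangle\,\operatorname{supp}x'|}{k},
\qquad
\Delta_{\rm fit}(x,x')=\frac{\|X(x-x')\|}{\sqrt D}.
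$$
We use two perturbations. The first is $y+\tau W$, where $W\sim N(0,I_n)$ is independent of $y$. The second is $y^{(i)}$, in which $z_i$ is replaced by an independent copy. Thus, unlike [5], we record the movement of the output and not its test error. This is instability in Breiman's sense.

The closest earlier impossibility result is due to Xu, Caramanis and Mannor [9]. They show that a method that discards duplicated features cannot be uniformly stable. Their argument uses identical columns and a worst-case data set. Chakraborty, Luo and Barber [10] find minimax risks under stability constraints, including for sparse means, without restricting the number of selected variables. The paper [11] bounds the reproducibility of feature selection by testing one feature at a time. We know of no earlier result giving the optimal instability over a class such as (1.1).

Our main contribution is a lower bound for the whole class. It concerns perturbations of finite size, applied to typical data from a correctly specified model. A discontinuity or a large derivative would not imply such a bound, since the resulting changes could be tiny or rare. Our second contribution is a matching upper bound. Together they give the optimal instability curve up to constants.

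Sec. 2 states the lower bound and describes the design. Sec. 3 gives an optimal method and compares it with averaging. Sec. 4 discusses the scope of the results, and Sec. 5 contains the proofs.

## 2. Theoretical Results

### 2.1. A Lower Bound for All Methods

Our main result is the following.

**Theorem 2.1 (Unavoidable instability).** *For every $A\ge1$ there are constants $c,C>0$ with the following property. Whenever*
$$
k\ge1,\qquad p\ge Ck,\qquad n\ge CD,
$$
*there are an $n\times p$ design $X$ and a finite set $\mathcal C$ of $k$-sparse vectors such that, for $\beta$ uniform on $\mathcal C$, every $\hat\beta\in\mathcal M_A(X)$ satisfies*
$$
E\min\bigl\{1,\Delta(\hat\beta(y),\hat\beta(y+\tau W))\bigr\}\ge c\min\{1,\tau\sqrt D\},
\qquad 0<\tau\le1, \tag{2.1}
$$
*and*
$$
\frac1n\sum_{i=1}^nE\min\bigl\{1,\Delta(\hat\beta(y),\hat\beta(y^{(i)}))\bigr\}\ge c\sqrt{D/n}. \tag{2.2}
$$
*Here $\Delta$ is either $\Delta_{\rm sel}$ or $\Delta_{\rm fit}$. Moreover, $\|Xv\|\ge c\,\|v\|\max_j\|X_j\|$ whenever $\|v\|_0\le Ak$.*

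For the proof see Secs. 5.1–5.3.

The last assertion shows that the instability does not come from nearly duplicated columns. The theorem allows $p\gg n$, and it also allows $n$, $p$ and $k$ to grow in proportion.

**Corollary 2.1.** *In the setting of Theorem 2.1:*

1. *At $\tau=D^{-1/2}$, at least $ck/2$ variables enter or leave the model with probability at least $c/2$.*
2. *At $n=\lceil CD\rceil$, the same holds, with a smaller constant, when one randomly chosen response is measured again.*
3. *If $\hat\beta^{-i}$ is any rule that does not use $y_i$, then (2.2) holds with $\hat\beta^{-i}$ in place of $\hat\beta(y^{(i)})$ and $c/2$ in place of $c$.*

*Proof.* A variable in $[0,1]$ with mean at least $c$ is at least $c/2$ with probability at least $c/2$. This gives the first two statements. For the third, apply the triangle inequality through $\hat\beta^{-i}$ and use the exchangeability of $y$ and $y^{(i)}$. ∎

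### 2.2. The Design

The design has three blocks of rows.

- A precisely measured sparse block forces the estimate to nearly solve a system of linear equations. This system has exponentially many sparse solutions, but any one small support holds only boundedly many separated solutions.
- A Gaussian block does not identify the true solution, but it forces the chosen solution to follow the noise in order $D$ directions.
- A weak Gaussian block keeps small sets of columns away from collinearity.

A sparse method must therefore choose among essentially discrete alternatives, and its choice must be strongly correlated with the noise. We show that such a choice cannot survive a small perturbation. The geometry is related to the overlap gap property in sparse regression [12], and the conclusion is an instance of chaos in the sense of [13].

## 3. Optimizing Over the Selection Method

For a set $S$ of $k$ columns, let $P_S$ be the projection onto their span. Draw independent standard Gumbel variables $\gamma_S$ once, and select
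$$
\hat S(y)=\arg\min_{|S|=k}\bigl\{\|y-P_Sy\|^2-2\gamma_S\bigr\}. \tag{3.1}
$$
Let $\hat\beta_\gamma$ be the least squares estimate on $\hat S$, using a fixed basis if these columns are dependent. This method samples from exponential weights [14], coupled across data sets as in [15].

**Theorem 3.1.** *For every design and $1\le k\le p$, the method $\hat\beta_\gamma$ uses at most $k$ variables and has risk at most $36D$. For every $k$-sparse $\beta$, either distance $\Delta$, and an absolute constant $C_0$,*
$$
E\,\Delta(\hat\beta_\gamma(y),\hat\beta_\gamma(y+\tau W))\le C_0\min\{1,\tau\sqrt D\},\qquad 0<\tau\le1,
$$
$$
\frac1n\sum_{i=1}^nE\,\Delta(\hat\beta_\gamma(y),\hat\beta_\gamma(y^{(i)}))\le C_0\sqrt{D/n}.
$$

For the proof see Sec. 5.4. Combining the two theorems gives the optimal rates.

**Corollary 3.1 (Optimal instability).** *Let $A\ge36$, and let $p\ge Ck$ and $n\ge CD$ as in Theorem 2.1. For either distance and $0<\tau\le1$,*
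$$
\sup_X\ \inf_{\hat\beta\in\mathcal M_A(X)}\ \sup_{\|\beta\|_0\le k}
E\,\Delta(\hat\beta(y),\hat\beta(y+\tau W))\asymp\min\{1,\tau\sqrt D\}.
$$
*The corresponding quantity for one randomly chosen response is of order $\sqrt{D/n}$. The constants depend only on $A$.*

The restriction on model size is responsible for these rates. To see this, apply Breiman's remedy and set $\bar\beta(y)=E[\hat\beta_\gamma(y+W')\mid y]$, averaging over $\gamma$ and an independent $W'\sim N(0,I_n)$.

**Proposition 3.1.** *For every design and every $k$-sparse $\beta$, the risk of $\bar\beta$ is at most $68D$, and*
$$
\frac1n\sum_{i=1}^nE\,\Delta_{\rm fit}(\bar\beta(y),\bar\beta(y^{(i)}))\le\frac{12}{\sqrt n}.
$$

The proof is in Sec. 5.4. Averaging improves on (2.2) by a factor of order $\sqrt D$. On the designs of Theorem 2.1, any further step that reduces the average to $O(k)$ variables while keeping risk $O(D)$ must lose that improvement.

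## 4. Discussion

On the designs constructed here, a method either selects too many variables, predicts poorly, or is unstable. This applies to adaptive and concave penalties, to resampling followed by thresholding, and to penalties built from the data. In the worst case, no such device improves on (3.1) by more than a constant factor.

The scale $\tau=D^{-1/2}$ reflects a collective effect. Heuristically, if $k$ variables crossed their thresholds separately, a fraction of order $\tau\sqrt{\log(p/k)}$ would change. Our rate is larger by $\sqrt k$, because the equations in the sparse block force many variables to change together.

The results have limits. The lower bound is for a worst-case design, and particular designs or strong signals can allow much more stability. The method (3.1) requires exhaustive search. Finally, our constants deteriorate very quickly with $A$, and we do not determine the curve when $A$ grows with $k$.

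## 5. Supplement: Proofs

In Secs. 5.1–5.3, put
$$
q=\lfloor p/k\rfloor,\qquad u=\lfloor(\log q)/6\rfloor.
$$
"Large $q$" means that $q$ exceeds a bound depending only on $A$ (on $m$ in Lemma 1), uniformly in $k$. For large $q$ we have $ku\le D\le7ku$.

### 5.1. The Sparse Block

A *hashing matrix* $H$ has $u$ layers of $k$ rows, called buckets. Column $j$ has a one in bucket $h_i(j)$ of each layer $i$, and zeros elsewhere. Note that $\|Hv\|_1\le u\|v\|_1$.

We use the following expander inequality ([16]; see also [17, Theorem 13.11]). Let $\varepsilon\le1/8$, and suppose that every set $J$ of at most $2t$ columns meets at least $(1-\varepsilon)u|J|$ buckets. Then
$$
\|v_J\|_1\le4\varepsilon\|v\|_1+2\|Hv\|_1/u
\qquad\text{for all }v\text{ and all }|J|\le t. \tag{5.1}
$$

**Lemma 1.** *For every integer $m\ge1$ there are an integer $M$ and $\delta\in(0,1)$ such that, for large $q$, some hashing matrix has the following property. There do not exist $M$ vectors, supported on a common set of at most $2mk$ indices, with*
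$$
\|v\|_1\le3k,\qquad \|Hv\|_1\le\delta uk,
$$
*and with pairwise $\ell_1$ distances at least $k/2$.*

*Proof.* If $k\le k_0(m)$, a volume comparison bounds the number of such vectors by $13^{2mk_0}$. We may therefore assume that $k$ is large in terms of $m$.

Let $\alpha(\varepsilon)=\varepsilon^2e^{-2-18/\varepsilon}$, so that $(e\sqrt{\alpha(\varepsilon)}/\varepsilon)^\varepsilon=e^{-9}$. Define, in order,
$$
\alpha_0=\frac{\alpha(1/16)}4,\qquad
\varepsilon_0=\frac{\alpha_0}{8m},\qquad
N=\Bigl\lceil\frac{4m}{\alpha(\varepsilon_0)}\Bigr\rceil,\qquad
\delta=\frac{\alpha_0}{3000m^2N},
$$
$$
B=\frac{12}{\alpha(\delta)},\qquad
T=\Bigl\lceil\frac{12B+1}{\delta^2\alpha(\delta/B)}\Bigr\rceil,\qquad
M>(12BT+1)^T.
$$

**Step 1: choice of $H$.** Draw the $h_i(j)$ independently and uniformly. Given a graph on a set $S$ of columns, call $(i,j)$ a *collision* if $h_i(j)=h_i(l)$ for some neighbor $l<j$.

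Suppose the graph has at most $ak|S|$ edges. When the columns are exposed in order, the conditional collision probabilities have deterministic upper bounds summing to at most $au|S|$. Chernoff's inequality gives
$$
P(\text{at least }\varepsilon u|S|\text{ collisions})\le(ea/\varepsilon)^{\varepsilon u|S|}. \tag{5.2}
$$
For complete graphs on $j\le\alpha(\varepsilon)k$ columns, take $a=j/k$. If $\varepsilon u\ge2$, the union bound over all such sets is at most
$$
\sum_j\Bigl[\frac{ep}{j}\Bigl(\frac{ej}{\varepsilon k}\Bigr)^{\varepsilon u}\Bigr]^j\le\sum_{j\ge1}e^{-2uj}.
$$
Also, there are at most $e^{7u|S|}$ sets of size $|S|=2mk$. Hence, for large $q$, we can fix $H$ with two properties.

- **(H1)** For $\varepsilon\in\{1/16,\varepsilon_0,\delta\}$, the complete graph on any nonempty set $J$ with $|J|\le\alpha(\varepsilon)k$ has fewer than $\varepsilon u|J|$ collisions.
- **(H2)** For each $S$ of size $2mk$, consider a prescribed family of at most $e^{u|S|}$ graphs on $S$. Each member with at most $\alpha(\delta/B)k|S|$ edges has fewer than $(\delta/B)u|S|$ collisions.

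The family needed in (H2) is specified in Step 3 and does not depend on $H$.

**Step 2: bounded, spread-out differences.** Suppose that $M$ vectors as in the lemma exist, and enlarge their common support to a set $S$ of size $2mk$.

From each vector, delete the $\lfloor\alpha(\delta)k/2\rfloor$ entries of largest magnitude. By (5.1), this changes it by at most $14\delta k$ in $\ell_1$. The remaining entries have magnitude at most $B$. Round them toward zero to multiples of $\delta/(2m)$, which costs at most $\delta k$ more. Any difference $x$ of two of the modified vectors satisfies
$$
\|x\|_\infty\le2B,\qquad k/4\le\|x\|_1\le6k,\qquad \|Hx\|_1\le32\delta uk.
$$
By (5.1) with $\varepsilon=1/16$, the largest $\lceil\alpha_0k\rceil$ entries of $x$ carry at most half of $\|x\|_1$. The others carry at least $k/8$, so each of these largest entries has magnitude at least $1/(16m)$. Let $g(x)$ equal the sign of $x$ on these entries and zero elsewhere.

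**Step 3: a sparse correlation graph.** We can choose differences $x^1,\dots,x^T$ with
$$
|\langle x^t,x^{t'}\rangle|\le k/T\qquad(t\ne t').
$$
Indeed, the inner product of a modified vector with a previously chosen difference lies in $[-6Bk,6Bk]$. By the pigeonhole principle, two modified vectors agree to within $k/T$ in all these inner products. Take their difference next.

Put $g^t=g(x^t)$ and $\Gamma_{jl}=T^{-1}\sum_tg_j^tx_l^t$. Then $|\Gamma_{jl}|\le2B$, and
$$
\sum_{j,l}\Gamma_{jl}^2
=\frac1{T^2}\sum_{t,t'}\langle g^t,g^{t'}\rangle\langle x^t,x^{t'}\rangle
\le\frac{(12B+1)k^2}{T}.
$$
Join $j\ne l$ when $\max\{|\Gamma_{jl}|,|\Gamma_{lj}|\}>\delta$. This graph has at most $\alpha(\delta/B)k|S|$ edges.

The graph is determined by the labels $(x_j^t,g_j^t)_{t\le T}$, which lie in a finite set depending only on $m$. For large $q$, all possible labelings yield at most $e^{u|S|}$ graphs. This is the family used in (H2).

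**Step 4: the contradiction.** Call a bucket *crowded* if it contains more than $2N$ members of $S$. Split $S$ into $N$ parts of size at most $\alpha(\varepsilon_0)k$. In a crowded bucket, at least half the members are collisions within their own part. By (H1), at most $2\varepsilon_0u|S|=\alpha_0uk/2$ pairs $(i,j)$, with $j\in S$, lie in crowded buckets.

Sum the identity
$$
\frac1T\sum_tg_j^t\,(Hx^t)_{i,h_i(j)}
=\Gamma_{jj}+\sum_{l\ne j:\ h_i(l)=h_i(j)}\Gamma_{jl}
$$
over the remaining pairs $(i,j)$. The terms are bounded as follows.

- The left side totals at most $2N\cdot32\delta uk$.
- The diagonal terms total at least $\alpha_0uk/(32m)$, by Step 2.
- The terms from nonedges total at most $2N\delta u|S|$ in absolute value.
- Each collision accounts for at most $2N$ edges in an uncrowded bucket, and each edge contributes at most $4B$. By (H2), these terms total at most $8N\delta u|S|$ in absolute value.

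It follows that $\alpha_0/(32m)\le(64+20m)N\delta$, contrary to the choice of $\delta$. ∎

The next lemma supplies many solutions of one system. Its conditioning step is the density-restoring argument of [18].

**Lemma 2.** *For large $q$ and any hashing matrix $H$, there are an integer $\ell\in[k/2,k]$, a vector $h$, and a set $\mathcal C$ of zero-one vectors with $\ell$ ones, such that $H\beta=h$ on $\mathcal C$ and*
$$
Ee^{u\langle\beta,\beta'\rangle}\le\exp(kq^{-1/3})
$$
*for independent uniform $\beta,\beta'\in\mathcal C$.*

*Proof.* Form $k$ disjoint sections of $q$ columns, and consider the $q^k$ vectors having a single one in each section. Their images under $H$ take at most $\binom{2k-1}{k}^u\le q^{k/4}$ values. Thus some family $\mathcal C_0$ of at least $q^{3k/4}$ vectors has a common image.

Choose a largest set $J$ of sections on which at least $|\mathcal C_0|q^{-|J|/2}$ members agree, and retain those members. Their number is at most $q^{k-|J|}$, so $|J|\le k/2$. Delete their common ones in $J$ to obtain $\mathcal C$, with $\ell=k-|J|$.

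By maximality, any assignment on $j$ further sections has probability at most $q^{-j/2}$ under the uniform law on $\mathcal C$. Expanding the exponential as a product over sections gives
$$
Ee^{u\langle\beta,\beta'\rangle}\le(1+e^uq^{-1/2})^\ell\le\exp(kq^{-1/3}).\qquad∎
$$

### 5.2. The Full Design

From now on $\beta$ is uniform on $\mathcal C$. By Markov's inequality, at least half of the seeds of a method in $\mathcal M_A(X)$ satisfy both bounds in (1.1), averaged over $\beta$, with $4A$ in place of $A$. After renaming $A$, it suffices to treat nonrandom methods that satisfy these averaged bounds.

Let $m=30000\lceil A\rceil$, and take $M,\delta,H,\mathcal C$ from Lemmas 1 and 2. Choose $s\ge2$ with $s^2\ge3\cdot10^8A\log(1+2s^2)$. Set
$$
d=\Bigl\lfloor\frac{ku}{4\log(1+2s^2)}\Bigr\rfloor,\qquad
\rho=\min\Bigl\{\frac1{6M},\frac{10^{-7}}{\log(1+2s^2)}\Bigr\},
$$
$$
I=\Bigl\lceil\frac{800A}{\delta\rho}\Bigr\rceil,\qquad
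\theta_0=2^{-I},\qquad
\Lambda=\frac{108\sqrt A}{\delta\rho\theta_0}.
$$
For large $q$,
$$
\frac{D}{56\log(1+2s^2)}\le d\le D,\qquad s^2d\ge4\cdot10^6AD. \tag{5.3}
$$

Let $G_1$ be $d\times p$ with independent $N(0,s^2/\ell)$ entries. Independently, let $G_2$ be $n_2\times p$ with independent $N(0,ku/(8n_2\ell))$ entries. Here $n_2=\lceil C_1D\rceil$, with $C_1$ large in terms of $m$.

Put $r=\lfloor(n-uk-n_2)/d\rfloor$. If $C$ is large enough, $r\ge n/(2d)$. Let $V:\mathbb R^d\to\mathbb R^{rd}$ be the isometry that repeats each coordinate $r$ times and divides by $\sqrt r$. Padding with zero rows, define
$$
X=\begin{pmatrix}\Lambda H\\ VG_1\\ G_2\\ 0\end{pmatrix}.
$$
For $w\in\mathbb R^n$, let $\bar w$ be $V^T$ applied to its second block. Thus $\bar y=G_1\beta+\bar z$.

Split the noise as $z=(\eta^\circ+\eta)/\sqrt2$, with independent standard normal vectors $\eta^\circ$ and $\eta$. Put $y^\circ=X\beta+\eta^\circ/\sqrt2$. Given $X$, let $P$ be the law of $(y^\circ,\eta)$.

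Define a reference law $Q$ by replacing the coordinates of $(G_1\beta,G_2\beta)$ by independent $N(0,s_i^2)$ variables. Here $s_i^2=s^2$ for the rows of $G_1$, and $s_i^2=ku/(8n_2)$ for those of $G_2$. The first block keeps its mean $\Lambda h$.

**Lemma 3.** *For large $q$, the matrices $G_1,G_2$ can be fixed so that:*

(a) *$\|Xv\|^2\ge u\|v\|^2/16$ whenever $\|v\|_0\le2mk$, and $\max_j\|X_j\|^2\le C_2u$, with $C_2$ depending only on $A$.*

(b) *$\mathrm{KL}(P\|Q)\le10kq^{-1/3}$.*

(c) *With $P$-probability at least $0.99$, we have $\|\bar y\|_1\ge0.7sd$ and*
$$
\langle\bar y,G_1v\rangle\le10^{-4}s^2d
\quad\text{whenever }\|v\|_1\le\rho k\text{ and }\|v\|\le2\sqrt{mk}. \tag{5.4}
$$

*Proof.* We show that random $G_1,G_2$ satisfy each statement with probability at least $0.9$.

For (a), $E\|G_2v\|^2$ lies between $u\|v\|^2/8$ and $u\|v\|^2/4$. The Gaussian restricted isometry theorem [17, Theorem 9.2] shows that, for large $C_1$, all $2mk$-sparse $v$ have $\|G_2v\|^2$ within a factor two of its mean, with probability at least $0.99$. A chi-squared union bound gives $\max_j\|(G_1)_j\|^2=O(s^2(d+\log p)/k)$ with probability at least $0.99$. Since $\log p\le D$, this proves (a).

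For (b), we use a second moment calculation as in [19]. Let $L_\beta$ be the likelihood ratio of $y^\circ$ given $\beta$, relative to $Q$. Put $o=\langle\beta,\beta'\rangle/\ell\in[0,1]$. A Gaussian integral in each row, followed by Bernoulli's inequality, gives
$$
E_GE_QL_\beta L_{\beta'}
=\prod_i\Bigl(1-\frac{o\,s_i^2}{s_i^2+1/2}\Bigr)^{-1}
\le\prod_i(1+2s_i^2)^o
\le e^{oku/2}\le e^{u\langle\beta,\beta'\rangle}.
$$
Since $\mathrm{KL}(P\|Q)\le\log E_Q(dP/dQ)^2$, Jensen's inequality and Lemma 2 give $E_G\mathrm{KL}(P\|Q)\le kq^{-1/3}$. Apply Markov's inequality.

For (c), first average over $G_1$ as well. Then $\bar y\sim N(0,(1+s^2)I_d)$. With probability tending to one as $q\to\infty$,
$$
\|\bar y\|_1\ge0.7sd,\qquad \|\bar y\|^2\le2s^2d.
$$
Put $L=D/k$ and $g=G_1^T\bar y$. Given $\beta$ and such a $\bar y$, each $g_j$ is normal, with absolute mean at most $4s^2L$ and variance at most $4s^4L$. For a standard normal $Z$ and $t\ge0$, we have $E(|Z|-t)_+^2\le e^{-t^2/2}$. Consequently, conditionally,
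$$
E\sum_j(|g_j|-8s^2L)_+^2\le4s^4Lp\,e^{-2L}\le4s^4kLe^{-L}.
$$
The sum is therefore at most $s^4k$ with probability tending to one. In that event, every $v$ in (5.4) satisfies
$$
\langle g,v\rangle\le8s^2\rho D+2s^2\sqrt m\,k\le10^{-4}s^2d
$$
for large $q$. Markov's inequality over $G_1$ proves (c). ∎

Part (a) gives the last assertion of Theorem 2.1.

### 5.3. Proof of Theorem 2.1

Fix a method and one of the two distances. Write $x=\hat\beta(y)$.

**Step 1: typical outputs.** For every real $t$,
$$
\sum_{i=1}^I2^i|t|\,\mathbf 1\{|t|<2^{-i}\}\le2\cdot\mathbf 1\{t\ne0\}.
$$
Hence some $\theta\in\{2^{-1},\dots,2^{-I}\}$ satisfies
$$
E\sum_j|x_j|\mathbf 1\{|x_j|<\theta\}\le2Ak\theta/I.
$$
Fix this $\theta$ and put $r_0=\rho\theta k$. Let $\mathcal G$ be the set of $y$ satisfying the conditions in Lemma 3(c), together with
$$
\|x\|_0\le mk,\qquad \|x\|^2\le mk,\qquad \|G_1x-\bar y\|\le s\sqrt d/100, \tag{5.5}
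$$
$$
\|Hx-h\|_1\le\delta ur_0/4,\qquad
\sum_j|x_j|\mathbf 1\{|x_j|<\theta\}\le\delta r_0/4. \tag{5.6}
$$

We claim that $P(\mathcal G)\ge0.9$. By Markov's inequality, each of
$$
\|x\|_0\le mk,\qquad \|X(x-\beta)\|^2\le100AD,\qquad \|\bar z\|\le10\sqrt d,
$$
and the second condition in (5.6), fails with probability at most $0.01$. When all hold, Lemma 3(a) gives $\|x-\beta\|^2\le11200Ak$, so $\|x\|^2\le mk$. Next, $\|G_1x-\bar y\|\le20\sqrt{AD}$, which suffices by (5.3). Finally,
$$
\|Hx-h\|_1\le10\sqrt{ukAD}/\Lambda\le\delta ur_0/4.
$$
This proves the claim.

**Step 2: a support carries few alternatives.** Let $\mathcal X=\hat\beta(\mathcal G)$. Its members have $\ell_1$ norm at most $mk$. Choose a maximal subset $\mathcal A\subseteq\mathcal X$ with pairwise $\ell_1$ distances at least $r_0$. This subset is finite, and the sets
$$
\mathcal X_a=\{x\in\mathcal X:\|x-a\|_1<r_0\},\qquad a\in\mathcal A,
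$$
cover $\mathcal X$.

Say that $S$ *carries* $a$ if at most $3\rho k$ indices $j\notin S$ have $|a_j|\ge\theta$. We claim that a set of at most $mk$ indices carries at most $M_1$ members of $\mathcal A$, where $M_1$ depends only on $A$.

Let $t\ge r_0$. Suppose that $M$ carried points are pairwise at $\ell_1$ distance at least $t$, and lie within $2t$ of a carried point $a^0$. Delete the entries of magnitude below $\theta$ from all these points, subtract the truncated $a^0$, and multiply by $k/t$. The resulting vectors have a common support of size at most
$$
mk+3\rho k(M+1)\le2mk.
$$
By (5.6), they have $\|v\|_1\le3k$, $\|Hv\|_1\le\delta uk$, and pairwise distances at least $k/2$. This contradicts Lemma 1.

Thus the carried points within $2t$ of one carried point can be covered by $M$ open balls of radius $t$, centered at carried points. Let $J=\lceil\log_2(m/(\rho\theta_0))\rceil$. Start at $t=2^Jr_0\ge mk$ and halve repeatedly. We obtain a cover by $M^{J+1}$ open balls of radius $r_0$, each containing only one member of $\mathcal A$. The claim holds with $M_1=M^{J+1}$.

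Now put $\kappa=\rho\theta_0/50$ and define, for all $x\in\mathbb R^p$,
$$
\phi_a(x)=\bigl(1-\Delta(x,\mathcal X_a)/\kappa\bigr)_+.
$$
At most $M_1$ of these functions are nonzero at any $x$. To see this, choose $x_a\in\mathcal X_a$ with $\Delta(x,x_a)<\kappa$ for each nonzero function. Let $S$ be the support of one of them, say $x_{a_0}$.

Since $\Delta(x_a,x_{a_0})<2\kappa$, at most $\rho k$ entries of $x_a$ outside $S$ have magnitude at least $\theta/2$. This is immediate for $\Delta_{\rm sel}$. For $\Delta_{\rm fit}$, it follows from $\|x_a-x_{a_0}\|^2\le448\kappa^2k$, a consequence of Lemma 3(a). Also, at most $2\rho k$ entries of $a-x_a$ have magnitude at least $\theta/2$. Hence $S$ carries every such $a$.

**Step 3: each alternative determines a direction.** For $a\in\mathcal A$, choose $y^a\in\mathcal G$ with $\hat\beta(y^a)=a$. Put
$$
v_a=\operatorname{sign}(\bar y^a)/\sqrt d,
$$
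taking $\operatorname{sign}(0)=1$.

Suppose that $y\in\mathcal G$ and $\hat\beta(y)\in\mathcal X_a$, and write $e=\bar y-\bar y^a$. Apply (5.4) at $y$ and $y^a$ to $\pm(\hat\beta(y)-a)$. Together with (5.5), this gives
$$
\|e\|^2\le2\cdot10^{-4}s^2d+\|e\|\,s\sqrt d/50.
$$
Therefore $\|e\|\le s\sqrt d/10$. Since $\langle\bar y^a,v_a\rangle\ge0.7s\sqrt d$, we obtain $\langle\bar y,v_a\rangle\ge s\sqrt d/2$.

Define
$$
f_a(y)=\phi_a(\hat\beta(y))\,
\min\Bigl\{1,\Bigl(\frac{4\langle\bar y,v_a\rangle}{s\sqrt d}-1\Bigr)_+\Bigr\}.
$$
These functions take values in $[0,1]$, at most $M_1$ are nonzero at any $y$, and $\sum_af_a\ge1$ on $\mathcal G$. For all $y,y'$,
$$
\begin{aligned}
\sum_a|f_a(y)-f_a(y')|
\le{}&\frac{2M_1}{\kappa}\min\{1,\Delta(\hat\beta(y),\hat\beta(y'))\}\\
&+\frac4{s\sqrt d}\sum_a\phi_a(\hat\beta(y))\,|\langle\bar y-\bar y',v_a\rangle|.
\end{aligned}\tag{5.7}
$$

**Step 4: these directions are aligned with the noise.** Under $Q$, conditionally on $y$, the vector
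$$
\xi=\bar\eta-\frac{\bar y}{\sqrt2(1+s^2)}
$$
is centered normal with covariance at most $I_d$. Let $\Xi$ be the maximum of $|\langle\xi,v_a\rangle|$ over those $a$ with $f_a(y)>0$, or zero if there are none. Then $E_Qe^{\Xi^2/4}\le2M_1$.

The entropy inequality $E_PF\le\mathrm{KL}(P\|Q)+\log E_Qe^F$ and Lemma 3(b) give
$$
E_P\Xi^2\le40kq^{-1/3}+4\log(2M_1).
$$
The right side is $o(d)$ as $q\to\infty$, uniformly in $k$.

Put $\omega=\sqrt d/(12s)$. Since $f_a(y)>0$ implies $\langle\bar y,v_a\rangle>s\sqrt d/4$, we have, for large $q$,
$$
\langle\bar\eta,v_a\rangle\ge\omega-\Xi\quad\text{whenever }f_a(y)>0,
\qquad E_P\Xi\le\frac{\omega}{20M_1}. \tag{5.8}
$$
All remaining expectations are under the true model.

**Step 5: added noise.** Let $y'=y+\tau W$ and $\zeta=\sqrt2\,\tau\eta-W$. The vector $\zeta$ is uncorrelated with $\eta/\sqrt2+\tau W$, and is therefore independent of $y'$.

Put $\psi_a=\operatorname{sign}\langle\bar\zeta,v_a\rangle$. Then
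$$
E[f_a(y')\psi_a]=0,\qquad
E[\psi_a\mid y,\eta]=\operatorname{erf}(\tau\langle\bar\eta,v_a\rangle).
$$
The error function is odd, increasing, and concave on $[0,\infty)$. Hence $\operatorname{erf}(b(1-t))\ge(1-2t)\operatorname{erf}(b)$ for $b,t\ge0$. Using (5.8),
$$
\begin{aligned}
\sum_aE|f_a(y)-f_a(y')|
&\ge\sum_aE[f_a(y)\psi_a]\\
&\ge\operatorname{erf}(\tau\omega)\Bigl(0.9-\frac{2M_1E\Xi}{\omega}\Bigr)
\ge0.6\min\{1,\tau\omega\}.
\end{aligned}
$$
Since $W$ is independent of $y$, the last term of (5.7) has expectation at most $4M_1\tau/(s\sqrt d)$. For large $q$ and $\tau\le1$, this is at most $0.1\min\{1,\tau\omega\}$. Thus
$$
E\min\{1,\Delta(\hat\beta(y),\hat\beta(y'))\}\ge\frac{\kappa}{4M_1}\min\{1,\tau\omega\}.
$$
By (5.3), this proves (2.1).

**Step 6: one response.** Let $i$ range over the $rd$ rows of the second block. The numbers
$$
\epsilon_{ai}=\sqrt{rd}\,(Vv_a)_i
$$
are signs, constant on each group of $r$ repeated rows.

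Let $\psi$ truncate its argument to $[-b,b]$, where $b$ is chosen so that $M_1e^{-b^2/4}\le1/(240s)$. Because $y^{(i)}$ is independent of $\eta_i$,
$$
b\sum_{i,a}E|f_a(y)-f_a(y^{(i)})|
\ge\sum_aE\Bigl[f_a(y)\sum_i\epsilon_{ai}\psi(\eta_i)\Bigr]. \tag{5.9}
$$
If $\psi$ were the identity, the inner sum would be $\sqrt{rd}\,\langle\bar\eta,v_a\rangle$. By (5.8), the right side would then be at least $0.85\sqrt{rd}\,\omega$.

For every $a$, truncation changes the inner sum by at most
$$
\sum_{\text{groups}}\Bigl|\sum_{i\text{ in the group}}\bigl(\eta_i-\psi(\eta_i)\bigr)\Bigr|.
$$
The summands within each group are independent and centered, so this has expectation at most $d\sqrt r\,e^{-b^2/4}$. The right side of (5.9) is therefore at least $d\sqrt r/(15s)$.

Finally,
$$
|\langle\bar y-\bar y^{(i)},v_a\rangle|=|y_i-y_i^{(i)}|/\sqrt{rd}.
$$
The last terms of (5.7), summed over $i$, thus have expectation at most $8M_1\sqrt r/s$. For large $q$, we conclude that
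$$
\sum_iE\min\{1,\Delta(\hat\beta(y),\hat\beta(y^{(i)}))\}
\ge\frac{\kappa\,d\sqrt r}{60M_1sb}.
$$
Since $r\ge n/(2d)$ and $d\asymp D$, division by $n$ proves (2.2). ∎

### 5.4. The Upper Bounds, Sec. 3

**Proof of Theorem 3.1.** Fix $\mu=X\beta$ and a $k$-set $S_*$ containing the support of $\beta$. Write $\mu_S=P_Sy$. Given $y$, rule (3.1) selects $S$ with probability
$$
w_S(y)\propto\exp(-\|y-\mu_S\|^2/2).
$$
Define
$$
e(y)^2=\sum_Sw_S\|\mu_S-\mu\|^2,\qquad R(v)=\max_{|S|=k}\|P_{S\cup S_*}v\|.
$$
There are at most $e^D$ sets $S$, so the entropy of $w$ is at most $D$. It follows that
$$
\sum_Sw_S\|y-\mu_S\|^2\le\|y-\mu\|^2+2D.
$$
Expanding gives $e(y)^2\le2R(y-\mu)e(y)+2D$. Hence, for every $y$,
$$
e(y)^2\le4R(y-\mu)^2+4D. \tag{5.10}
$$
Also, $Ee^{R(z)^2/4}\le2^ke^D\le e^{2D}$. Thus $ER(z)^2\le8D$ and $ER(z)^4=O(D^2)$. The risk bound follows.

Next compare two data sets, with weights $w,w'$ and selections $\hat S,\hat S'$. Put $t_0=\|w-w'\|_1/2$. The variables $e^{-\gamma_S}$ are independent standard exponentials, so
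$$
P(\hat S=\hat S'=S)
=\Bigl(\sum_T\max\Bigl\{\frac{w_T}{w_S},\frac{w'_T}{w'_S}\Bigr\}\Bigr)^{-1}
\ge\frac{\min\{w_S,w'_S\}}{1+t_0}.
$$
Consequently,
$$
P(\hat S=S,\ \hat S'\ne S)\le(w_S-w'_S)_++w_St_0. \tag{5.11}
$$

Along a smooth path $y_t$, $0\le t\le1$, we have $\dot w_S=w_S\langle\mu_S-\sum_Tw_T\mu_T,\dot y_t\rangle$. Set
$$
\nu_t^2=\sum_Sw_S\langle\mu_S-\mu,\dot y_t\rangle^2,\qquad
\lambda_t^2=\sum_Sw_S\|P_S\dot y_t\|^2.
$$
By Cauchy–Schwarz,
$$
\sum_S|\dot w_S|\le\nu_t,\qquad \sum_S|\dot w_S|\,\|\mu_S-\mu\|\le\nu_te(y_t).
$$
Apply (5.11) in both directions on each interval of a partition of $[0,1]$. When the selected set changes, bound the jump in the fit by the two distances to $\mu$. Letting the mesh tend to zero gives
$$
P_\gamma(\hat S(y_0)\ne\hat S(y_1))\le\int_0^1\nu_t\,dt, \tag{5.12}
$$
$$
E_\gamma\|X\hat\beta_\gamma(y_0)-X\hat\beta_\gamma(y_1)\|
\le\int_0^1\bigl(\lambda_t+2\nu_te(y_t)\bigr)\,dt. \tag{5.13}
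$$
For Gaussian endpoints, least squares coefficients on a fixed basis are almost surely nonzero. Thus $\Delta_{\rm sel}\le2\cdot\mathbf 1\{\hat S(y_0)\ne\hat S(y_1)\}$ almost surely.

For added noise, take $y_t=y+t\tau W$ and $z_t=y_t-\mu$. Given $z_t$, the vector $W$ has mean $t\tau z_t/(1+t^2\tau^2)$ and covariance at most $I_n$. Therefore
$$
E[\nu_t^2\mid z_t]\le\tau^2\bigl(1+\tau^2R(z_t)^2\bigr)e(y_t)^2,
\qquad \lambda_t\le\tau R(W).
$$
If $\tau^2D\le1$, then (5.10) gives $E\nu_t^2=O(\tau^2D)$ and $Ee(y_t)^2=O(D)$. Equations (5.12) and (5.13) yield the bound $O(\tau\sqrt D)$ for both distances. If $D^{-1/2}<\tau\le1$, use $\Delta_{\rm sel}\le2$ and apply (5.10) at both endpoints.

For one response, replace $z_i$ along the path
$$
z_i\cos(\pi t/2)+\tilde z_i\sin(\pi t/2),
$$
where $\tilde z_i$ is an independent copy. Each $y_t$ has the law of $y$. Its velocity is independent of it, and is a $N(0,\pi^2/4)$ multiple of the $i$th coordinate vector. Averaging over $i$ gives
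$$
\frac1n\sum_iE\nu_t^2\le\frac{\pi^2}{4}\cdot\frac{36D}{n},
\qquad
\frac1n\sum_iE\lambda_t^2\le\frac{\pi^2}{4}\cdot\frac kn.
$$
Equations (5.12) and (5.13), with Cauchy–Schwarz, now give $O(\sqrt{D/n})$ for both distances. ∎

**Proof of Proposition 3.1.** Put $F=X\bar\beta$. At noise variance two, (5.10) gives
$$
E\|X\hat\beta_\gamma(y+W')-\mu\|^2\le68D.
$$
Jensen's inequality gives the risk bound. Differentiating the Gaussian convolution,
$$
\partial_iF(y)=E\bigl[(X\hat\beta_\gamma(y+W')-\mu)W'_i\mid y\bigr].
$$
Bessel's inequality then yields $\sum_iE\|\partial_iF(y)\|^2\le68D$. By the Gaussian Poincaré inequality in each coordinate,
$$
\sum_iE\|F(y)-F(y^{(i)})\|^2\le136D.
$$
Cauchy–Schwarz completes the proof. ∎
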